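# How large can a group be? A sharp threshold for $L_1$-norm composite penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** The doubly sparse (DS) penalty and other $L_1$-norm composite penalties have been recommended for groups containing more covariates than there are observations. Their theory assumes that such groups are sparse. We determine how large a group can be without this assumption. For a Gaussian design with $K$ groups of size $d$, one of which explains a fraction $\theta$ of the variance through a coefficient vector of random direction, there is a sharp threshold at
$$d\sqrt{8\log K}=\theta n^{3/2}\log(d/n).$$
For smaller groups, an explicitly tuned DS estimator equals the oracle LASSO with probability tending to one. For larger groups, no $L_1$-norm composite penalty identifies the signal group, even if the penalty is chosen with knowledge of the data and the true coefficients. The proofs rest on an exact finite-sample null distribution for the square-root LASSO.

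**Keywords** Doubly sparse penalty · Group selection consistency · Moderate deviations · Square-root LASSO

## 1 Introduction

We study the regression model
$$\mathbf y=\sum_{k=1}^K\mathbf X_k\boldsymbol\beta_k^*+\boldsymbol\varepsilon, \tag{1}$$
where $\mathbf y\in\mathbb R^n$ and each $\mathbf X_k$ is an $n\times d$ matrix. An $L_1$-norm composite estimator is a global minimizer of
$$Q_J(\boldsymbol\beta)=\Big\|\mathbf y-\sum_{k=1}^K\mathbf X_k\boldsymbol\beta_k\Big\|_2^2/2n+\sum_{k=1}^KJ(\|\boldsymbol\beta_k\|_1), \tag{2}$$
where $J$ is nondecreasing and $J(0)=0$. Examples include the group Bridge (Huang et al. 2009), the $L_1$-norm MCP and SCAD (Jiang and Huang 2015), the group exponential LASSO (Breheny 2015) and the DS penalty (Kwon et al. 2017).

Kwon et al. (2017) give conditions under which the DS estimator equals the oracle LASSO, that is, the LASSO fitted to the signal groups alone. They emphasize that $d$ may exceed $n$, and present this as an advantage over $L_2$-norm composite penalties. Their conditions require fewer nonzero coefficients than observations, as does the later theory of doubly sparse regression (Cai et al. 2022; Li et al. 2023).

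However, the oracle LASSO is defined whether or not the signal group is sparse, and finding a group can be easier than estimating its coefficients. Ramesh et al. (2021) showed this in a multi-sample model, using sums of squared marginal correlations. Butucea et al. (2023) studied the corresponding selection problem in a Gaussian sequence model. It is therefore natural to ask how large a dense group can be before (2) stops finding it.

We answer this question, including the constant, for one signal group and a Gaussian design. The answer is of order $n^{3/2}$ up to logarithms when $K$ is polynomial in $n$. The DS penalty attains the threshold, and no choice of $J$ improves it.

The problem requires precise fluctuations of the LASSO fitted to a null group. Message passing (Bayati and Montanari 2012) and Gaussian comparison (Thrampoulidis et al. 2014) relate the LASSO to soft thresholding, asymptotically or through one-sided probability bounds. The typical size of the minimum $L_1$-norm interpolator is also known (Wang et al. 2022; Kur et al. 2026), and Fleury (2012) analyzed the facets of the associated Gaussian polytope. We need matching upper and lower tail bounds, and lower bounds along the whole path. We obtain them by showing that, on a null group, the relation to soft thresholding is an exact identity in distribution for every $n$ and $d$. To our knowledge, both the identity and the threshold are new.

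Section 2 gives the exact distribution, Sect. 3 states the threshold, and Sect. 4 discusses its scope. All proofs are in the Appendix.

## 2 The LASSO on a single group

### 2.1 Definitions

For $a>0$ and $0\le\gamma\le\lambda$, the DS penalty is given by $J(0)=0$ and
$$J'(t)=\max\{\lambda-t/(ad),\gamma\}.$$
Thus
$$J(t)\le\gamma t+ad(\lambda-\gamma)^2/2,\quad\text{with equality for }t\ge ad(\lambda-\gamma). \tag{3}$$
When only the first group carries signal, the oracle LASSO $\hat{\boldsymbol\beta}^o(\gamma)$ vanishes outside that group and minimizes $\|\mathbf y-\mathbf X_1\mathbf b\|_2^2/2n+\gamma\|\mathbf b\|_1$ on it.

We index the path of each group by the square-root LASSO of Belloni et al. (2011). Put $\mathbf e=\mathbf y/\|\mathbf y\|_2$ and, for $h>0$,
$$F_k(h)=\min_{\mathbf b}\{\|\mathbf e-\mathbf X_k\mathbf b\|_2+h\|\mathbf b\|_1\}
=\max\{\mathbf e^{\mathrm T}\mathbf u:\|\mathbf u\|_2\le1,\ \|\mathbf X_k^{\mathrm T}\mathbf u\|_\infty\le h\}. \tag{4}$$
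The function $F_k$ is concave and nondecreasing, and $F_k(h)/h$ is nonincreasing. When $d\ge n$, this ratio is at most
$$V_k=\min\{\|\mathbf b\|_1:\mathbf X_k\mathbf b=\mathbf e\}.$$

### 2.2 Exact null distribution

Fix $n\ge2$, $d\ge1$ and $h>0$. Let $\mathbf z\sim N(\mathbf0,\mathbf I_d)$, and define
$$\eta_j=\operatorname{sign}(z_j)(|z_j|-h)_+,\qquad M=\|\boldsymbol\eta\|_0.$$
On $\{M<n\}$, let $G$ given $\mathbf z$ have the gamma distribution with shape $n-M$ and scale one, and put $S=G+h\|\boldsymbol\eta\|_1$. Given $(\mathbf z,G)$, let $v>0$ have density
$$\sqrt{2/\pi}\,\exp\{-(v-S/v)^2/2\}. \tag{5}$$
This integrates to one by the classical formula $\int_0^\infty\exp(-v^2/2-S^2/2v^2)\,dv=\sqrt{\pi/2}\,e^{-S}$.

**Theorem 1** *Let $\mathbf Z\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$ be independent, with independent standard normal entries. Let $\mathcal R$ be the event that some minimizer $\hat{\mathbf b}$ of $\|\mathbf y-\mathbf Z\mathbf b\|_2+h\|\mathbf b\|_1$ has a nonzero residual $\hat{\mathbf r}$. On $\mathcal R$ the minimizer is almost surely unique, and for every measurable $f\ge0$,*
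$$E\big[f(\hat{\mathbf b},\|\hat{\mathbf r}\|_2,\|\mathbf y\|_2^2);\mathcal R\big]
=E\Big[f\Big(\frac{\boldsymbol\eta}{v},\frac Gv,\|\boldsymbol\eta\|_2^2+\frac{S^2}{v^2}\Big);M<n\Big].$$

In particular, $\mathbf P(\mathcal R)$ is a binomial probability. Each sign pattern with fewer than $n$ nonzero entries has exactly the probability that it has under soft thresholding of white noise.

**Corollary 1** *Suppose $n^{1+c_0}\le d\le n^{1/c_0}$ for a constant $c_0>0$, and put $L=\log(d/n)$. If $\mathbf X_k$ is standard Gaussian and independent of $\mathbf y$, there are constants $\bar V\sim(2L)^{-1/2}$ such that*
$$L\sqrt n\,\log(V_k/\bar V)\longrightarrow N(0,1)\quad\text{in distribution}.$$

## 3 Asymptotic properties

We use two assumptions.

(C1) The design entries are independent standard normal variables, and $\boldsymbol\varepsilon\sim N(\mathbf0,\sigma^2\mathbf I_n)$. Only $\boldsymbol\beta_1^*$ is nonzero. Its norm is nonrandom and its direction is uniform on the sphere. The design, errors and direction are independent. The fraction $\theta=\|\boldsymbol\beta_1^*\|_2^2/(\|\boldsymbol\beta_1^*\|_2^2+\sigma^2)\in(0,1]$ is fixed.

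(C2) For a constant $0<c_0<1$, we have $n^{1+c_0}\le d\le n^{1/c_0}$ and $n^{c_0}\le K\le\exp(n^{1-c_0})$.

*Remark 1* Under these assumptions the signal group has many more than $n$ nonzero coefficients, and every null group can fit $\mathbf y$ exactly. By Markov's inequality, the results below also hold for fixed directions outside a subset of the sphere of vanishing measure.

Define
$$\kappa_n=\frac{\theta n^{3/2}\log(d/n)}{d\sqrt{8\log K}}.$$
First, the DS estimator finds the signal group when $\kappa_n$ exceeds one.

**Theorem 2** *Assume (C1), (C2) and $\liminf\kappa_n>1$. Take*
$$a=1/(2d),\qquad 0<\gamma\le\|\mathbf y\|_2/n^2,\qquad\lambda=\gamma+\|\mathbf y\|_2/\sqrt n.$$
*With probability tending to one, $\hat{\boldsymbol\beta}^o(\gamma)$ is nonzero and is the unique global minimizer of the DS criterion.*

*Remark 2* The tuning uses neither $\theta$ nor $\sigma$, and the proof shows that the minimizer can be computed from $K$ single-group LASSO fits. Unlike Kwon et al. (2017), we let $a$ depend on the group size.

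Second, when $\kappa_n$ is below one, every fit from the signal group is dominated by a fit from a null group.

**Theorem 3** *Assume (C1), (C2) and $\limsup\kappa_n<1$. With probability tending to one, for every $\mathbf b\ne\mathbf0$ there are $k\ge2$ and $\mathbf b'$ such that*
$$\|\mathbf b'\|_1<\|\mathbf b\|_1,\qquad\|\mathbf y-\mathbf X_k\mathbf b'\|_2\le\|\mathbf y-\mathbf X_1\mathbf b\|_2.$$
*On this event, for every strictly increasing $J$, no global minimizer of (2) selects exactly the first group. For every nondecreasing $J$, any global minimizer that does so is tied with one that omits the first group.*

The event does not depend on $J$. The conclusion therefore covers cross validation, information criteria and tuning by an oracle.

**Corollary 2** *Assume (C1), (C2) and $\log K\sim r\log n$ for a constant $r>0$. Let*
$$d_*=\theta n^{3/2}\sqrt{\frac{\log n}{32r}}.$$
*The conclusion of Theorem 2 holds if $\limsup d/d_*<1$, and that of Theorem 3 holds if $\liminf d/d_*>1$.*

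*Remark 3* The constant can be read from Corollary 1. The signal lowers $\log V_1$ by about $n\theta/(2d)$, while the best null group gains about $\sqrt{2\log K}/(L\sqrt n)$ by chance. The ratio of these quantities is $\kappa_n$. The main content of Theorem 3 is that no other point of the path gives a better ratio.

*Remark 4* The obstruction comes from the inner $L_1$-norm. For a null group, $\|\mathbf X_k^{\mathrm T}\mathbf e\|_2^2$ is $\chi_d^2$. For the signal group it is $\chi_{d-1}^2+n\theta\{1+o_p(1)\}$. Hence the signal group is the first to enter the group LASSO path (Yuan and Lin 2006) if $d\le(1-\epsilon)\theta^2n^2/(4\log K)$ for a fixed $\epsilon>0$. This is the elementary marginal argument behind results such as that of Ramesh et al. (2021). For dense groups of size between about $n^{3/2}$ and $n^2$, with $K$ polynomial in $n$, an $L_2$-norm composite penalty therefore succeeds while every $L_1$-norm composite penalty fails.

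## 4 Concluding remarks

The oracle LASSO property of the DS penalty extends well beyond sparse signal groups, and in the setting considered here the DS penalty is optimal among all $L_1$-norm composite penalties. The advantage of this class for large groups nevertheless depends on sparsity within them.

Our results concern one signal group and independent Gaussian covariates. With several signal groups, competing models share columns, so a sharp constant would require a joint version of Theorem 1. We have not obtained one.

## Appendix

Let $\varphi$ be the standard normal density and $q(h)=\mathbf P(|z_1|>h)$. Constants $C$ may change between occurrences.

*Proof of Theorem 1.* Almost surely, any $n$ or fewer of the vectors $\mathbf y,\mathbf Z_1,\ldots,\mathbf Z_d$ are linearly independent, and no unit vector $\mathbf u$ satisfies $|\mathbf Z_j^{\mathrm T}\mathbf u|=h$ for $n$ indices. On $\mathcal R$, the vector $\mathbf u=\hat{\mathbf r}/\|\hat{\mathbf r}\|_2$ solves the dual problem. Every minimizer is then supported on $\{j:|\mathbf Z_j^{\mathrm T}\mathbf u|=h\}$, where the objective is strictly convex. Thus the minimizer is unique and has fewer than $n$ nonzero entries.

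Fix a support of size $1\le m<n$. By symmetry, take all signs positive. This pattern occurs if and only if the problem restricted to those columns has a positive solution, and its normalized residual satisfies $|\mathbf Z_j^{\mathrm T}\mathbf u|\le h$ for the other columns. By independence, the second requirement contributes the factor $\{1-q(h)\}^{d-m}$. It remains to treat $d=m$.

We use the optimality conditions as a change of variables, a device used for fixed designs by Zhou (2014). Up to null sets, the data with a positive solution are parametrized bijectively by
$$\mathbf Z=h\mathbf u\mathbf1^{\mathrm T}+\mathbf E\mathbf C,\qquad\mathbf y=\rho\mathbf u+\mathbf Z\mathbf b.$$
Here $\|\mathbf u\|_2=1$, $\rho>0$, $\mathbf b\in(0,\infty)^m$, $\mathbf C\in\mathbb R^{(n-1)\times m}$, and $\mathbf E$ is a local orthonormal frame of $\mathbf u^\perp$.

Write $\boldsymbol\omega=\mathbf E^{\mathrm T}d\mathbf u$. Then $\mathbf E^{\mathrm T}d\mathbf Z$ equals $d\mathbf C$ plus terms linear in $\boldsymbol\omega$, and $\mathbf u^{\mathrm T}d\mathbf Z=-\boldsymbol\omega^{\mathrm T}\mathbf C$. The components of $d\mathbf y-(d\mathbf Z)\mathbf b$ along $\mathbf u$ and $\mathbf E$ are $d\rho+h\mathbf1^{\mathrm T}d\mathbf b$ and $\rho\boldsymbol\omega+\mathbf C\,d\mathbf b$. The Jacobian is therefore
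$$\det\begin{pmatrix}\rho\mathbf I_{n-1}&\mathbf C\\-\mathbf C^{\mathrm T}&\mathbf0\end{pmatrix}=\rho^{n-1-m}\det(\mathbf C^{\mathrm T}\mathbf C).$$

Put $v=\|\mathbf C\mathbf b\|_2/\|\mathbf b\|_2$, so that
$$\|\mathbf y\|_2^2=(\rho+h\|\mathbf b\|_1)^2+v^2\|\mathbf b\|_2^2. \tag{6}$$
The density of $\mathbf Z$ is $\varphi(h)^m$ times the standard Gaussian density of $\mathbf C$. Under the latter density, $v^2\sim\chi^2_{n-1}$, and Gram–Schmidt orthogonalization gives
$$E\{\det(\mathbf C^{\mathrm T}\mathbf C)\mid v\}=v^2\frac{(n-2)!}{(n-1-m)!}.$$
Integrating out $\mathbf u$ and the rest of $\mathbf C$, and using the duplication formula for the gamma function, we find that $(\rho,\mathbf b,v)$ has density
$$\sqrt{\frac2\pi}\,\varphi(h)^m\frac{\rho^{n-1-m}v^n}{(n-1-m)!}
\exp\Big\{-\frac{v^2+(\rho+h\|\mathbf b\|_1)^2+v^2\|\mathbf b\|_2^2}{2}\Big\}.$$
Substitute $G=v\rho$ and $\boldsymbol\eta=v\mathbf b$. The density becomes
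$$\prod_{j=1}^m\varphi(h+\eta_j)\cdot\frac{G^{n-1-m}e^{-G}}{(n-1-m)!}\cdot\sqrt{\frac2\pi}\,e^{-(v-S/v)^2/2}.$$
Together with (6), this is the stated law.

Finally, the event $\hat{\mathbf b}=\mathbf0$ has probability $\{1-q(h)\}^d$ and is independent of $\mathbf y$. Given $M=0$, the density of $(\rho,v)=(G/v,v)$ is proportional to $\rho^{n-1}v^ne^{-(\rho^2+v^2)/2}$. Hence $G/v$ has the law of $\|\mathbf y\|_2$, as required. □

For the remaining proofs, assume (C2) and put
$$\ell=\log K,\quad r_n=\sqrt{\ell/n},\quad\alpha=\alpha(h)=dq(h)/n,\quad s(h)=\frac1{h^2}\sqrt{\frac{6\alpha-2\alpha^2}{n}},\quad s_*=\frac1{L\sqrt n}.$$
For a sufficiently large constant $A$, define $h_{\rm int}<h_-<h_+$ by
$$\alpha(h_{\rm int})=1+Ar_n,\qquad\alpha(h_-)=1-Ar_n,\qquad\alpha(h_+)=r_n^2\sqrt{\log n}.$$
On $[h_{\rm int},h_+]$, Mills' ratio gives $h^2\sim2\{L+\log(1/\alpha)\}\asymp L\asymp\log n$ and $(\log\alpha)'\sim-h$. Also $1+L^{-1}\log(1/\alpha)\le\alpha^{-1/2}$ when $\alpha\le1$ and $L\ge2$. Hence, uniformly on $[h_-,h_+]$,
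$$s(h)\sqrt\ell\asymp\sqrt\alpha\,r_n/L,\qquad\alpha s_*\le\{1+o(1)\}s(h),\qquad s(h_-)\sim s_*. \tag{7}$$

Let $U_k(h)=-\log F_k(h)$ and $B_k(h)=h\|\hat{\mathbf b}\|_1/F_k(h)$, where $\hat{\mathbf b}$ is a minimizer in (4). Then $0\le B_k\le1$, and $U_k'=-B_k/h$ almost everywhere. We call an event *typical* if its complement has probability $O\{(nK)^{-3}\}$.

**Lemma 1** *For a null group, whose index we omit, there are nonrandom $\bar U(h)\sim\alpha/h^2$ and $\bar B(h)\sim\alpha$ such that the following hold uniformly over $h\in[h_-,h_+]$.*

*(a) Typically, $|B(h)-\bar B(h)|\le C\sqrt\alpha\,r_n$.*

*(b) Put $T(h)=\{U(h)-\bar U(h)\}/\{s(h)\sqrt{2\ell}\}$. For fixed $x$,*
$$\begin{aligned}
\mathbf P\{|T(h)|>x\}&=O(\ell^{-2}),&&x>0,\\
\mathbf P\{T(h)>x\}&\ge K^{-x^2-o(1)},&&0<x<1,\\
\mathbf P\{T(h_-)>x\}&=o(1/K),&&x>1.
\end{aligned}$$

*(c) Typically, $F(h_{\rm int})=h_{\rm int}V$ and $0\le\log(h_-V)+U(h_-)\le Cr_n^2/L$.*

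*Proof.* By rotation and scale invariance we may apply Theorem 1. Write $m=n\alpha$, so that $m/\ell\to\infty$, and put
$$H=h\|\boldsymbol\eta\|_1,\qquad D=\|\boldsymbol\eta\|_2^2,\qquad R=S/v,\qquad\xi=v-R.$$
On $\{M<n\}$ we have the representation
$$B=H/S,\qquad e^{2U}=1+D/R^2,\qquad R^2=S-\xi R. \tag{8}$$
By (5), the conditional density of $\xi$ is $\varphi(\xi)\{1+\xi/(\xi^2+4S)^{1/2}\}$.

Given $\eta_j\ne0$, the variable $\zeta_j=h|\eta_j|$ has density proportional to $\exp(-t-t^2/2h^2)$ for $t>0$. Its $p$th moment is at most $p!$ and tends to $p!$. Thus
$$EH\sim m,\qquad ED\sim2m/h^2,\qquad\bar S:=n-m+EH\sim n.$$
By Bernstein's inequality and the choice of $A$, typically $M<n$ and
$$|M-m|+|H-EH|\le C\sqrt{m\ell},\qquad|G-n+M|\le C\sqrt{n\ell},\qquad|\xi|\le C\sqrt\ell. \tag{9}$$
This proves (a) with $\bar B=EH/\bar S$.

For (b), write $G=\sum_{i\le n-M}g_i$ with independent standard exponential $g_i$, and put $G'=\sum_{i\le n-m}(g_i-1)$. Typically $G=n-M+G'+o(\sqrt{n\ell})$, since the difference is a sum of $O(\sqrt{n\ell})$ centered exponentials. Also $R\sim\sqrt n$ under (9). Define $\bar U=\frac12\log(1+ED/\bar S)$ and
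$$Y=\frac{D-ED}{ED}-\frac{(H-EH)-(M-m)+G'-\sqrt n\,\xi}{n}.$$
By (8), typically
$$e^{2(U-\bar U)}-1=\{1+o(1)\}\frac{2\alpha}{h^2}\{Y+o(r_n)\}. \tag{10}$$

Under (9), the conditional density of $\xi$ is $\{1+o(1)\}\varphi(\xi)$. We may therefore treat $\xi$ as an independent standard normal variable. This changes probabilities by a factor $1+o(1)$ and an additive term $O\{(nK)^{-3}\}$. Then $Y$ is a sum of independent centered terms, and the $j$th column contributes the centered version of
$$\psi_j=\Big\{\frac{\zeta_j^2}{h^2ED}-\frac{\zeta_j-1}{n}\Big\}I(\eta_j\ne0).$$
The limiting moments of $\zeta_j$ give
$$\operatorname{Var}Y\sim\Big(\frac6m-\frac4n+\frac m{n^2}\Big)+\frac{n-m}{n^2}+\frac1n=\frac6m-\frac2n=:\varsigma^2.$$
Now $s=\alpha\varsigma/h^2$, $r_n=O(\varsigma\sqrt\ell)$ and $s\sqrt\ell\to0$. By (10), it suffices to prove (b) with $Y/(\varsigma\sqrt{2\ell})$ in place of $T$. The first bound follows from $EY^4=O(\varsigma^4)$.

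For the second, we use a standard blocking argument (de Acosta 1983). Fix $w>0$ and put $p=\lceil2x^2\ell/w^2\rceil$. Divide the columns and the $g_i$ evenly into $p$ blocks, and write $\xi$ as a sum of $p$ independent normal variables of equal variance. This expresses $Y$ as a sum of $p$ independent variables, each with variance asymptotic to $\varsigma^2/p$. They are uniformly asymptotically normal by Lyapunov's theorem, because $m/p\to\infty$. Requiring each to exceed $w\varsigma/\sqrt p$ gives
$$\mathbf P(Y>x\varsigma\sqrt{2\ell})\ge\{\mathbf P(z_1>w)+o(1)\}^p.$$
Letting $w\to\infty$ proves the second bound.

For the third, take $h=h_-$ and $t=x\sqrt{2\ell}/\varsigma$. Then $|t\psi_j|\le Cr_n(1+\zeta_j^2)$. Since $r_n=o(h^{-2})$, the density of $\zeta_j$ gives
$$E\big(|t\psi_j|^3e^{|t\psi_j|}\big)\le Cq(h)r_n^3.$$
Taylor expansion, applied also to the $g_i$, yields
$$\log Ee^{tY}\le\{1+o(1)\}t^2\varsigma^2/2+O(nr_n^3).$$
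As $nr_n^3=o(\ell)$, Chernoff's bound is $K^{-x^2+o(1)}=o(1/K)$.

For (c), typically $M\ge n$ at $h_{\rm int}$, so Theorem 1 gives $F(h_{\rm int})=h_{\rm int}V$. At $h_-$, typically $1-B=G/S=O(r_n)$. Using the minimizer at $h_-$ as a candidate at $h_{\rm int}$ gives
$$F(h_-)\le h_-V\le F(h_-)\big[1+\{1-B(h_-)\}(h_-/h_{\rm int}-1)\big].$$
Finally, $h_-/h_{\rm int}-1=O(r_n/L)$. □

From now on, $\bar V=e^{-\bar U(h_-)}/h_-$.

*Proof of Corollary 1.* Apply the preceding proof with $K=n$ and $h=h_-$. Both $G-n+M-G'$ and $(R-\sqrt n)\xi$ are $o_p(\sqrt n)$, so the term $o(r_n)$ in (10) is $o_p(n^{-1/2})$. By Lyapunov's theorem, $Y/\varsigma$ is asymptotically standard normal. The result follows from Lemma 1(c), since $r_n^2/L=o(s_*)$. □

We next compare the signal group with a null group. Put
$$\delta=\frac{n\theta}{2d}=\kappa_ns_*\sqrt{2\ell}.$$

**Lemma 2** *Assume (C1) and (C2). On an enlarged probability space there is a standard Gaussian matrix $\mathbf X_0$, independent of $(\mathbf y,\mathbf X_2,\ldots,\mathbf X_K)$, such that the following hold.*

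*(a) $\log V_1=\log\bar V-\delta+o_p(\delta+s_*\sqrt\ell)$.*

*(b) For a random $c=1+\delta+o_p(\delta)$, uniformly over $h>0$,*
$$F_1(ch)\ge F_0(h)-O_p(1)\big\{\delta\sqrt{1-F_0(h)}+\delta^2\big\}.$$

*(c) $\|\mathbf X_1^{\mathrm T}\mathbf e\|_\infty=\{1+o_p(1)\}\sqrt{2\log d}$.*

*Proof.* Put $\mathbf g=\mathbf X_1\boldsymbol\beta_1^*/\|\boldsymbol\beta_1^*\|_2$. Then
$$\mathbf W_1:=\mathbf X_1\mathbf X_1^{\mathrm T}=\mathbf W+\mathbf g\mathbf g^{\mathrm T},$$
where $\mathbf W$ is Wishart with $d-1$ degrees of freedom and independent of $(\mathbf g,\mathbf y)$. Since the direction of $\boldsymbol\beta_1^*$ is uniform, $\mathbf O=\mathbf W_1^{-1/2}\mathbf X_1$ is uniform over matrices with orthonormal rows, and is independent of $(\mathbf W,\mathbf g,\mathbf y)$.

Take a new standard normal vector $\mathbf g'$, and set $\mathbf W_0=\mathbf W+\mathbf g'\mathbf g'^{\mathrm T}$ and $\mathbf X_0=\mathbf W_0^{1/2}\mathbf O$. This matrix has the required distribution. In operator norm,
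$$\mathbf W_0/d=\mathbf I+o_p(1),\qquad\boldsymbol\Delta:=(\mathbf W_1-\mathbf W_0)/d=O_p(\delta),\qquad\mathbf e^{\mathrm T}\boldsymbol\Delta\mathbf e=2\delta+o_p(\delta), \tag{11}$$
where the last relation uses $(\mathbf e^{\mathrm T}\mathbf g)^2/n\to\theta$.

For $k=0,1$, the ratio $V_k/(\mathbf e^{\mathrm T}\mathbf W_k^{-1}\mathbf e)^{1/2}$ is the least $L_1$-norm of a preimage under $\mathbf O$ of a unit vector independent of $\mathbf O$. Its law does not depend on $k$. Lemma 1 gives $\log V_0=\log\bar V+o_p(s_*\sqrt\ell)$. The variable $1/(\mathbf e^{\mathrm T}\mathbf W_0^{-1}\mathbf e)$ is $\chi^2_{d-n+1}$, with relative fluctuation $O_p(d^{-1/2})=o_p(s_*)$. Finally, (11) gives
$$\log(\mathbf e^{\mathrm T}\mathbf W_1^{-1}\mathbf e)=\log(\mathbf e^{\mathrm T}\mathbf W_0^{-1}\mathbf e)-2\delta+o_p(\delta).$$
These facts prove (a).

For (b), write $\mathbf X_1=\mathbf T\mathbf X_0$ with $\mathbf T=\mathbf W_1^{1/2}\mathbf W_0^{-1/2}$. The power series of the square root and (11) give $\mathbf T=\mathbf I+\boldsymbol\Delta/2+o_p(\delta)$. Let $\boldsymbol\Gamma=c(\mathbf T^{\mathrm T})^{-1}$, with $c>0$ chosen so that $\|\boldsymbol\Gamma\mathbf e\|_2=1$. Then $c=1+\delta+o_p(\delta)$ and $\boldsymbol\Gamma=\mathbf I+O_p(\delta)$.

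If $\mathbf u$ attains the maximum in (4) for $F_0(h)$, then $\|\mathbf u-\mathbf e\|_2^2\le2\{1-F_0(h)\}$ and $\|\mathbf X_1^{\mathrm T}\boldsymbol\Gamma\mathbf u\|_\infty\le ch$. Moreover,
$$\begin{aligned}
\|\boldsymbol\Gamma\mathbf u\|_2^2-\|\mathbf u\|_2^2&=(\mathbf u-\mathbf e)^{\mathrm T}(\boldsymbol\Gamma^{\mathrm T}\boldsymbol\Gamma-\mathbf I)(\mathbf u+\mathbf e),\\
\mathbf e^{\mathrm T}\boldsymbol\Gamma\mathbf u-\mathbf e^{\mathrm T}\mathbf u&=\mathbf e^{\mathrm T}(\boldsymbol\Gamma-\mathbf I)(\mathbf u-\mathbf e)-\|\boldsymbol\Gamma\mathbf e-\mathbf e\|_2^2/2.
\end{aligned}$$
Using $\boldsymbol\Gamma\mathbf u/\max(1,\|\boldsymbol\Gamma\mathbf u\|_2)$ in the dual problem for $F_1(ch)$ proves (b).

Part (c) holds because $\mathbf X_1^{\mathrm T}\mathbf e$ is spherically distributed with norm $\{1+o_p(1)\}\sqrt d$. □

*Proof of Theorem 2.* By scale equivariance, take $\mathbf y=\mathbf e$. All statements below hold with probability tending to one.

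Choose $1<x<\liminf\kappa_n$. Since $V_k\ge F_k(h_-)/h_-$, Lemma 1(b) gives
$$\min_{k\ge2}\log V_k\ge\log\bar V-\{x+o(1)\}s_*\sqrt{2\ell}.$$
Combining this with Lemma 2(a) and $\bar Vs_*\gg1/n$, we obtain $V_1<1$ and
$$\min_{k\ge2}V_k>V_1+1/n. \tag{12}$$
Also, every design column has squared norm below $2n$, since $\log(Kd)=o(n)$.

A global minimizer $\hat{\boldsymbol\beta}$ exists because $\gamma>0$. No group can satisfy $0<\|\hat{\boldsymbol\beta}_k\|_1<ad(\lambda-\gamma)$. Indeed, the second derivative of $Q_J$ along a nonzero coordinate of that group would be $\|\mathbf X_{kj}\|_2^2/n-2<0$. By (3), each selected group therefore costs $1/(4n)+\gamma\|\hat{\boldsymbol\beta}_k\|_1$. On the other hand,
$$\min Q_J\le1/(4n)+\gamma V_1<1/(2n)=Q_J(\mathbf0).$$
Thus exactly one group is selected.

Let $k\ge2$, take any $\mathbf b$, and put $\rho=\|\mathbf e-\mathbf X_k\mathbf b\|_2$. Lemma 1(c) and $h_{\rm int}\ge1$ give $\|\mathbf b\|_1\ge V_k-\rho$. Hence, by (12),
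$$\rho^2/2n+\gamma\|\mathbf b\|_1\ge\gamma V_k-n\gamma^2/2>\gamma V_1.$$
The selected group must be the first. Since (3) is an equality for this group at $\hat{\boldsymbol\beta}$ and an upper bound elsewhere, $\hat{\boldsymbol\beta}_1$ minimizes the LASSO criterion. That minimizer is almost surely unique (Tibshirani 2013). □

*Proof of Theorem 3.* Again take $\mathbf y=\mathbf e$. Choose $\limsup\kappa_n<x<1$ and a small constant $\tau>0$. Define $h_0=h_-<h_1<\cdots<h_N$ by $\alpha(h_i)=e^{-i\tau}\alpha(h_-)$, where $h_N$ is the last such point not exceeding $h_+$. Then $N\asymp\log n$ and $h_{i+1}-h_i\sim\tau/h_i$. All statements below hold with probability tending to one, and constants $C$ do not depend on $\tau$.

*First, consider the interior of the path.* The null groups are independent given $\mathbf e$. By Lemma 1(b), for every $i$ we have $|T_0(h_i)|\le\tau$, and there is $k_i\ge2$ with $T_{k_i}(h_i)>x$. The probability of failure is at most
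$$(N+1)\big\{O(\ell^{-2})+(1-K^{-x^2-o(1)})^{K-1}\big\}\to0.$$
In particular, $U_0(h)=O(\alpha/L)$ on $[h_0,h_N]$.

The bound in Lemma 1(a) holds for all $k\ne1$ at all grid points. By Fubini's theorem and Markov's inequality, it also holds for all $k\ne1$ outside a set of values of $h$ of measure at most $n^{-2}$. Integrate $U_k'-U_0'=-(B_k-B_0)/h$ and use (7). For $h\in[h_0,h_N]$ within three cells of $h_i$, this gives
$$U_{k_i}(h)-U_0(h)\ge(x-C\tau)s(h)\sqrt{2\ell}. \tag{13}$$
Since $\delta=O(r_n/L)$ and $r_n\le\sqrt\alpha$, Lemma 2(b) gives, uniformly on $[h_0,h_N]$,
$$U_1(ch)\le U_0(h)+o_p\{s(h)\sqrt\ell\}. \tag{14}$$

The $L_1$-norm of a minimizer in (4) is nonincreasing in $h$. The bounds at the grid points therefore imply $B_k(h)\le(1+C\tau)\alpha(h)$ throughout $[h_0,h_N]$, for $k\ge2$. Using the minimizer at $h$ as a candidate at $ch$, and then (7), we get
$$U_k(ch)\ge U_k(h)-(c-1)B_k(h)\ge U_k(h)-(\kappa_n+C\tau)s(h)\sqrt{2\ell}. \tag{15}$$
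For small $\tau$, relations (13)–(15) show that $U_{k_i}(ch)>U_1(ch)$ whenever $h$ is within three cells of $h_i$. The shift $(c-1)h=o(1/h)$ is smaller than a cell. Consequently,
$$F_{k_i}<F_1\ \text{ on }[h_{i-1},h_{i+2}],\qquad2\le i\le N-2, \tag{16}$$
and $F_{k_0}<F_1$ on $[ch_0,h_3]$.

*Second, consider the interpolating end.* For $h\le ch_0$, Lemma 1(c), (13) and (14) give
$$\log\frac{F_1(h)}{F_{k_0}(h)}\ge\log\frac{F_1(ch_0)}{ch_0V_{k_0}}
\ge U_{k_0}(h_0)-U_0(h_0)-\delta-o_p(s_*\sqrt\ell)>0.$$
Hence
$$F_{k_0}<F_1\ \text{ on }(0,h_3]. \tag{17}$$

*Third, consider the beginning of the path.* Let $z_*=\max_{k\ge2}\|\mathbf X_k^{\mathrm T}\mathbf e\|_\infty$, attained by a column of group $k_*$. Then $z_*=\{1+o_p(1)\}\sqrt{2\log(Kd)}$. By (C2) and Lemma 2(c),
$$z_*-\|\mathbf X_1^{\mathrm T}\mathbf e\|_\infty\ge\sqrt\ell/C.$$
That column has squared norm at most $2n$. Using it alone gives
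$$1-F_{k_*}(h)\ge(z_*-h)^2/(4n),\qquad h<z_*.$$
For $h_{N-2}\le h\le\|\mathbf X_1^{\mathrm T}\mathbf e\|_\infty$, the right side is at least $r_n^2/C$. In contrast, (14) at $h_{N-3}$ and monotonicity give $1-F_1(h)=O\{\alpha(h_N)/L\}=o(r_n^2)$. For larger $h$ we have $F_1(h)=1$. Thus
$$F_{k_*}<F_1\ \text{ on }[h_{N-2},z_*). \tag{18}$$
For $h\ge z_*$, the only minimizer for group $k_*$ is zero.

*Finally, fix any $\mathbf b\ne\mathbf0$* and put $t=\|\mathbf b\|_1$. Let $t_i=\alpha(h_i)/h_i$, so that $t_{i+1}\le e^{-\tau}t_i$. By Lemma 1(b), $\min_{k\ge2}F_k(h_0)\to1$. By Lemma 1(a), the minimizer of every null group at $h_i$ therefore has $L_1$-norm $\{1+o(1)\}t_i$. Choose
$$k=\begin{cases}k_0,&t\ge t_2,\\k_i,&t_{i+1}\le t<t_i,\quad2\le i\le N-2,\\k_*,&t<t_{N-1}.\end{cases}$$
If $t>V_k$, take $\mathbf b'$ to be the minimum $L_1$-norm interpolator of group $k$.

Otherwise, note that $\rho_k(w)=\min_{\|\mathbf b''\|_1\le w}\|\mathbf e-\mathbf X_k\mathbf b''\|_2$ is convex and strictly decreasing on $[0,V_k]$. Let $-h$ be its left derivative at $t$. Then (4) has a minimizer at $h$ with $L_1$-norm $t$. By monotonicity of these norms, $h$ lies in the interval in (16), (17) or (18) that corresponds to our choice of $k$. Therefore
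$$\rho_k(t)=F_k(h)-ht<F_1(h)-ht\le\|\mathbf e-\mathbf X_1\mathbf b\|_2.$$
Shrinking this minimizer slightly gives $\mathbf b'$. The statements about $Q_J$ follow from the monotonicity of $J$. □

*Proof of Corollary 2.* Under (C2), $\kappa_n$ is decreasing in $d$. If $d\sim td_*$ for a fixed $t>0$, then $L\sim\frac12\log n$ and $\kappa_n\to1/t$. □
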